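# Mixture Representations of Proper Scoring Rules for More Than Two Classes: Structure and Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Which measures are the weights of proper scoring rules? For two classes and losses bounded below, they are the measures with $\int c(1-c)\,\omega(dc)<\infty$, and the rule is the $\omega$-mixture of cost-weighted misclassification losses. We extend this theorem to $K$ classes, taking as weight the Monge–Ampère measure of the information measure on each face of the simplex.

• For three classes, an arbitrary measure is the weight of a proper scoring rule iff an explicit recursion on its dyadic masses stays bounded. Every rule is a unique mixture, in the sense of Blaschke addition, of cost-weighted losses.

• For any number of classes, the same condition is necessary and sufficient among densities that vary by a bounded factor on dyadic cells. No integrability condition can replace it.

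• Three is the largest number of classes for which the theorem holds without regularity. For $K\ge4$ there is a weight whose small positive multiples are not weights.

**Keywords:** Proper scoring rules, information measures, cost-weighted losses, Blaschke addition, Monge–Ampère measure, Minkowski problem.

# 1 Introduction

The central result of Buja, Stuetzle and Shen (2005, Theorems 1 and 1′), henceforth **BSS (2005)**, builds on Shuford, Albert and Massengill (1966), Savage (1971) and Schervish (1989). It concerns binary proper scoring rules. Those that are bounded below are, up to constants and tie-breaking,

$$\mathbf L(y|q)=\int_0^1\mathbf L_c(y|q)\,\omega(dc),\qquad\text{where}\quad\int_0^1c(1-c)\,\omega(dc)<\infty \tag{1}$$

and $\mathbf L_c$ is misclassification loss with costs $c$ and $1-c$. Three assertions are contained in (1):

- One scalar measure determines the rule.
- Point masses correspond to cost-weighted losses.
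- The measure can be chosen freely, subject only to an explicit growth condition.

With more classes, ordinary mixtures lose this simplicity. Extremal convex functions of several variables are dense (Johansen 1974, Bronshtein 1978), an obstacle discussed by Williamson, Vernet and Reid (2016). Kleinberg, Paes Leme, Schneider and Teng (2023) show that for four or more classes no finite-parameter family generates all rules.

We therefore extend (1) differently. The binary weight is minus the second derivative of the information measure, and we replace it by the determinant of the negative Hessian. Adding such weights is called Blaschke addition in convex geometry. For two classes it is ordinary addition of losses. The first two assertions then follow from classical Monge–Ampère theory. Our subject is the third.

It is related to Aleksandrov's problem of prescribing the surface area measure of an unbounded convex set in a cone. Here the cone is the orthant of $\mathbb R^K$ and the set is the superprediction set of the loss (see Williamson and Cranko 2023). The closest earlier results are these:

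- Schneider (2021) proved existence for finite measures and found a necessary growth condition. Chou and Wang (1995) gave a sufficient condition for smooth densities.
- Schneider (2024) showed that integrability of the $1/K$-th power of the distance to the boundary suffices, and left open a necessary and sufficient condition.
- Semenov and Zhao (2024) solved the problem for planar cones, which is $K=2$, and gave partial results in higher dimensions. They also considered Blaschke sums of such sets.
- Rubin (2014) and Huang and Shen (2024) solved Monge–Ampère equations on polytopes face by face, for densities with the singularity of log-loss.

Theorem 1 gives the exact growth condition for all measures when $K=3$, and for regular densities when $K$ is arbitrary. Theorem 1′ is the resulting mixture representation. Theorem 2 shows that for $K\ge4$ no growth condition can describe all weights.

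# 2 Definition of the weight of a proper scoring rule

Let $\Delta$ be the simplex of probability vectors on $K$ classes, $\Delta^\circ$ its interior, and $d=K-1$. Losses $\mathbf L(y|q)$, $q\in\Delta^\circ$, are assumed finite and bounded below throughout. They form a proper scoring rule if $\mathbf R(\eta|q)=\sum_y\eta_y\mathbf L(y|q)$ is minimized at $q=\eta$.

The information measure $\mathbf H(\eta)=\mathbf R(\eta|\eta)$ is bounded and concave, so it extends continuously to $\Delta$ (Rockafellar 1970, Theorem 10.3). Conversely, the tangent planes of a continuous concave function form a proper scoring rule (Savage 1971). Rules with the same $\mathbf H$ differ only in tie-breaking, and we identify them. Adding a constant to each $\mathbf L(y|\cdot)$, we make $\mathbf H$ vanish at the vertices. Then $\mathbf H\ge0$.

For a concave function $f$ on an open convex subset of $\mathbb R^d$, let $\mathcal Mf(E)$ be the volume of the set of its supergradients at points of $E$. On $\Delta^\circ$ we use the coordinates $q_1,\dots,q_d$. We need three classical facts (see Figalli 2017):

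- **(A)** $\mathcal Mf$ is a locally finite Borel measure, and almost every slope occurs at no more than one point. We have $\mathcal M(af)=a^d\mathcal Mf$ for $a\ge0$, and $\mathcal M(f+g)\ge\mathcal Mf+\mathcal Mg$. Locally uniform convergence of functions implies vague convergence of their measures. The absolutely continuous part of $\mathcal Mf$ has density $\det(-\nabla^2f)$, where the Hessian exists almost everywhere (McCann 1997).
- **(B)** If $f,g$ are continuous and concave on $\Delta$, with $\mathcal Mf\le\mathcal Mg$ in $\Delta^\circ$ and $f\le g$ on $\partial\Delta$, then $f\le g$.
- **(C)** If $g$ is continuous and concave on $\Delta$ and $\mu$ is a finite measure on $\Delta^\circ$, some continuous concave $f$ has $\mathcal Mf=\mu$ and $f=g$ on $\partial\Delta$ (Hartenstine 2006).

Each set $F$ of at least two classes spans a face of $\Delta$, possibly $\Delta$ itself. We treat it as a simplex in its own right.

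**Definition:** *The weight of $\mathbf H$ is the measure $\omega$ on $\Delta$ that equals $\mathcal M(\mathbf H|_F)$ on the relative interior of each face $F$ and has no mass at the vertices.*

For $K=2$ this is $-\mathbf H''$, the measure in (1). By (B) and induction on the dimension of the face, the weight determines $\mathbf H$.

We will mostly work with the odds $x_i=q_i/q_k$, $i\ne k$, relative to a class $k$. The formula $h(x)=\mathbf H(q)/q_k$ matches concave functions on $\Delta^\circ$ with concave functions on $(0,\infty)^d$, and

$$\mathcal Mh(dx)=q_k\,\mathcal M\mathbf H(dq). \tag{2}$$

To see this, write tangent planes at $q$ as $\eta\mapsto\eta\cdot\ell$. These $\ell$ are the boundary points with normal $q$ of the superprediction set $\{\ell:\eta\cdot\ell\ge\mathbf H(\eta)\ \forall\eta\}$. The corresponding slopes of $\mathbf H$ and $h$ are $(\ell_i-\ell_K)_{i<K}$ and $(\ell_i)_{i\ne k}$. Both maps are injective on this part of the boundary. Their Jacobians are $1/|q|$ and $q_k/|q|$, which gives (2).

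If $h\ge0$, concavity makes $h$ nondecreasing in each variable. We use this repeatedly.

# 3 Weights of commonly used proper scoring rules

Computing determinants gives the following weights:

- *Log-loss*, $\mathbf H=-\sum q_i\log q_i$, has density $\prod_{i\in F}q_i^{-1}$ on each face $F$.
- *Squared error loss*, $\mathbf H=(1-\sum q_i^2)/2$, has constant density $|F|$ on each face $F$.
- *Boosting loss*, $\mathbf H=K(\prod q_i)^{1/K}$, has density $K^{-1}(\prod q_i)^{-1-1/K}$ on $\Delta^\circ$ and no other mass.

For point masses, let $c$ be interior to a face $F$ of dimension $j$. Consider the problem of ruling out one class $i\in F$, at cost $\lambda_c/c_i$ if that class occurs. Its Bayes risk is

$$\mathbf H_c(q)=\lambda_c\min_{i\in F}\frac{q_i}{c_i},\qquad \lambda_c=\Big(j!\prod_{i\in F}c_i\Big)^{1/j}. \tag{3}$$

On $F$, all its supergradients occur at $c$. They form a simplex of volume $\lambda_c^j/(j!\prod_{i\in F}c_i)=1$. On larger faces the supergradients form a null set, and on faces not containing $F$ the function vanishes. Thus $\mathbf H_c$ has weight $\delta_c$.

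For $K=2$, ruling out one class means choosing the other, and (3) is the Bayes risk of $\mathbf L_c$.

# 4 A growth condition for weights

Fix a class $k$ and divide odds space into the cells

$$Q_z=\prod_{i}\,(2^{-z_i-1},2^{-z_i}],\qquad z\in\mathbb Z^d.$$

The *cells of class $k$* are those with $z\in\mathbb N^d$, where $\mathbb N=\{0,1,\dots\}$. They cover the part of $\Delta^\circ$ where $q_k$ is largest. The *cell masses* of a measure $\omega$ are

$$W(z)=\int_{x\in Q_z}q_1\cdots q_K\,\omega(dq),\qquad z\in\mathbb N^d.$$

Write $\delta_iU(z)=U(z)-U(z-e_i)$ and $|z|=\sum z_i$. Put $U=0$ outside $\mathbb N^d$. In order of increasing $|z|$, let $U(z)$ be the unique number $\ge\max_iU(z-e_i)$ such that

$$\prod_{i=1}^d\delta_iU(z)=W(z). \tag{4}$$

Set $\|W\|=\sup U$, with $\|W\|=\infty$ if a cell mass is infinite. Recursion (4) is the scheme used by Calder, Esedoḡlu and Hero (2015) for nondominated sorting.

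**Definition:** *$\Phi(\omega)$ is the largest value of $\|W\|$ over all faces $F$ and all classes $k\in F$. The measure $\omega$ is "regular" on $F$ if, for some $\beta<\infty$, it has a density on the interior of $F$ whose essential supremum on each cell of each class is at most $\beta$ times its essential infimum there.*

For $K=2$, $U$ is a sequence of partial sums, so $\Phi(\omega)<\infty$ is exactly the condition in (1). In general $\|W\|$ retains two properties of a sum.

**Lemma 1:** *(i) If $V\ge0$ is nondecreasing on $\{z:\min z_i\ge-1\}$ and $\prod\delta_iV\ge W$ on $\mathbb N^d$, then $U\le V$. Consequently $\|\cdot\|$ is monotone and subadditive.*

*(ii) If $\|W\|<\infty$, then $\|W1_{[|z|>n]}\|\to0$.*

**Proof:** (i) If $U(z)>V(z)$ with $|z|$ minimal, then $\delta_iU(z)>\delta_iV(z)\ge0$ for every $i$, contradicting (4). For subadditivity, take as $V$ the sum of two solutions.

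(ii) Call $\{z\in\mathbb N^d:z_i=a_i\ \forall i\in J\}$ a slab. We show by downward induction on $|J|$ that the restriction of $W$ to a slab can be made arbitrarily small in $\|\cdot\|$ by deleting finitely many points. This is trivial for $|J|=d$, and $J=\emptyset$ is the claim.

For $|J|<d$, a slab is the union of finitely many slabs with larger $J$ and the box on which $z_i>n$ for all $i\notin J$. It suffices to make the box small. Put $\hat z_i=a_i$ for $i\in J$ and $\hat z_i=\max(z_i,n)$ otherwise, and let

$$V(z)=\Lambda\big(U(\hat z)-U(\hat 0)\big)+\theta\sum_{i\in J}1_{[z_i\ge a_i]}.$$

If $\theta^{|J|}\Lambda^{d-|J|}\ge\|W\|^{|J|}$, then $\prod\delta_iV\ge W$ on the box. Since $U$ is bounded and nondecreasing, $\sup_zU(\hat z)-U(\hat0)\to0$ as $n\to\infty$. Choose $\theta$ small, then $\Lambda$, then $n$, and apply (i). □

# 5 The structure of multiclass proper scoring rules

**Theorem 1:** *Let $\omega$ be a Borel measure on $\Delta$ with no mass at the vertices. Assume it is regular on every face with four or more classes, which is no restriction if $K\le3$. Then $\omega$ is the weight of a proper scoring rule iff $\Phi(\omega)<\infty$. The rule is unique, and*

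$$C^{-1}\Phi(\omega)\le\max\mathbf H\le C\,\Phi(\omega).$$

Here and below, $C$ denotes positive constants that depend only on $K$ and, where regularity is assumed, on $\beta$.

The theorem rests on one estimate. For a measure $\mu$ on $\Delta^\circ$, put

$$\rho(\mu)=\inf\{\sup\Gamma:\ \Gamma\ge0\text{ concave on }\Delta^\circ,\ \mathcal M\Gamma\ge\mu\}.$$

By (A), $\rho$ is monotone and subadditive. Every such $\Gamma$ is bounded and so extends continuously to $\Delta$.

**Proposition:** *Let $\mu$ be carried by the cells of class $k$, with finite cell masses $W$. If $d\ge3$, assume it has a density that varies by a factor at most $\beta$ on each of these cells. Then*

$$C^{-1}\|W\|\le\rho(\mu)\le C\|W\|. \tag{5}$$

For $d=1$, the least competitor is $\int\mathbf H_c\,\mu(dc)$, and (5) follows from $\mathbf H_c\le c(1-c)\le2\mathbf H_c(1/2)$. The other cases occupy Sections 6 and 7.

**Proof of Theorem 1:** Uniqueness was noted in Section 2. If $\omega$ is the weight of $\mathbf H$, the restrictions of $\mathbf H$ to faces are competitors for $\rho$. Hence (5) gives $\Phi(\omega)\le C\max\mathbf H$.

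Conversely, let $\Phi(\omega)<\infty$. We construct $\mathbf H$ on faces of increasing dimension, starting with zero at the vertices. All steps are alike, so suppose $\mathbf H$ has been constructed on $\partial\Delta$. Its least concave majorant $g$ on $\Delta$ agrees with it on $\partial\Delta$. The function $g$ is upper semicontinuous by compactness, and lower semicontinuous because $\Delta$ is a polytope (Rockafellar 1970, Theorem 10.2).

Let $\mu=\omega|_{\Delta^\circ}$, and let $\mu_n$ be its restriction to the cells with $|z|\le n$ of all classes. By (C) there is $\mathbf H_n$ with $\mathcal M\mathbf H_n=\mu_n$ and boundary values $g$. If $\Gamma$ is a competitor for $\rho(\mu-\mu_n)$ and $m>n$, then (A) and (B) give $\mathbf H_n\le\mathbf H_m\le\mathbf H_n+\Gamma$. Thus

$$0\le\mathbf H_m-\mathbf H_n\le\rho(\mu-\mu_n).$$

The right side tends to zero by subadditivity over the classes, (5) and Lemma 1(ii). So $\mathbf H_n$ converges uniformly to a function $\mathbf H$ with boundary values $g$ and $\mathcal M\mathbf H=\mu$.

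Comparison also gives $\mathbf H\le\max g+\rho(\mu)$. Summing over the $d$ steps yields $\max\mathbf H\le C\Phi(\omega)$. □

For the next two sections, let $\nu$ be the measure $q_k\mu$ transported to odds space. By (2), competitors are the functions $\Gamma=q_kh$ with $h\ge0$ concave and $\mathcal Mh\ge\nu$. Since $q_k\ge1/K$ on the cells of class $k$,

$$W(z)\le\int_{Q_z}x_1\cdots x_d\,d\nu\le K^dW(z). \tag{6}$$

# 6 Regular weights: any number of classes

We begin with densities. Smoothing the solution of (4) on the log-odds scale turns it into a concave function. Write $D_i=x_i\,\partial/\partial x_i$ and $\alpha=1/(2d)$.

**Lemma 2:** *If $0<\|W\|<\infty$, there is a smooth $G$ on $(0,\infty)^d$ with $0\le G\le\|W\|$ whose derivatives $G_i=D_iG$ satisfy*

$$0<G_i\le\|W\|,\qquad|D_jG_i|\le\alpha\min(G_i,G_j), \tag{7}$$

$$-\nabla^2G\succeq\tfrac12\,\mathrm{diag}(G_i/x_i^2), \tag{8}$$

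$$W(z)\le C\prod_iG_i(x)\qquad(x\in Q_z). \tag{9}$$

**Proof:** Let $\varphi=\|W\|-U(z)$ on $Q_z$, for all $z\in\mathbb Z^d$. In the variables $s_i=\log x_i$, let $G=\varphi*\kappa$, where $\kappa$ is the probability density proportional to $\prod1/\cosh(\alpha s_i)$. Note that $|\partial_j\kappa|\le\alpha\kappa$.

The derivative $\partial_i\varphi$ is a nonzero nonnegative measure, and $G_i=(\partial_i\varphi)*\kappa=\varphi*\partial_i\kappa$. Together with $D_jG_i=D_iG_j$, this gives (7). The measure $\partial_i\varphi$ puts mass $(\log2)^{d-1}\delta_iU(z)$ on the wall between $Q_z$ and $Q_{z-e_i}$. Hence $\delta_iU(z)\le CG_i$ on $Q_z$, which gives (9).

Finally, $x_ix_j\,\partial^2G/\partial x_i\partial x_j=D_jG_i-1_{[i=j]}G_i$, and

$$\sum_{i,j}|D_jG_i|\,|\xi_i\xi_j|\le\alpha\Big(\sum_iG_i^{1/2}|\xi_i|\Big)^2\le\frac12\sum_iG_i\xi_i^2.$$

This gives (8). □

**Proof of (5) for regular densities:** By (6), the density of $\nu$ on $Q_z$ is within a constant factor of $W(z)/\prod x_i^2$. So (8) and (9) give $\mathcal M(CG)\ge\nu$, which proves the upper bound.

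For the lower bound, let $\Gamma=q_kh$ be a competitor. By (A) and Hadamard's inequality, $W(z)\le C\prod_i(-x_i^2h_{ii})$ almost everywhere on $Q_z$, where $h_{ii}=\partial^2h/\partial x_i^2$. Let $\langle\cdot\rangle_z$ denote the average over $Q_z$ with respect to $dx/\prod x_i$. Taking $d$-th roots and using Hölder's inequality, we get

$$W(z)\le C\prod_i\langle-x_i^2h_{ii}\rangle_z.$$

A nondecreasing concave function $f$ of one variable satisfies

$$\int_{b/2}^b-xf''(x)\,dx\le b\,f'_+(b/2)\le8\big(f(t)-f(t/2)\big)\qquad(b/4<t\le b/2).$$

Averaging gives $\langle-x_i^2h_{ii}\rangle_z\le C(\langle h\rangle_{z+e_i}-\langle h\rangle_{z+2e_i})$. Now put

$$V(z)=\sum_{j\in\{0,1,2\}^d}\big(h(2,\dots,2)-\langle h\rangle_{z+j}\big).$$

This is nonnegative and nondecreasing for $\min z_i\ge-1$. The term $j=2e_i$ shows that $\delta_iV(z)\ge\langle h\rangle_{z+e_i}-\langle h\rangle_{z+2e_i}$. By Lemma 1(i), $\|W\|\le Ch(2,\dots,2)\le C\sup\Gamma$. □

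# 7 Arbitrary weights: three classes

Let $d=2$. Singular measures cannot be handled one cell at a time, so we group the cells. A *rod* is a finite run of consecutive points in a row or column of $\mathbb N^2$. Rods $R_1,\dots,R_n$ form a *chain* if every point of each is smaller, in both coordinates, than every point of the next. Put

$$W(R)=\sum_{z\in R}W(z),\qquad\Psi(W)=\sup_{\text{chains}}\sum_jW(R_j)^{1/2}.$$

We prove (5) in three steps:

$$\|W\|\le14\,\Psi(W),\qquad\Psi(W)\le C\rho(\mu),\qquad\rho(\mu)\le C\|W\|.$$

In particular, for three classes the growth condition on $\Delta^\circ$ can also be written $\Psi(W)<\infty$.

**Step 1: from the recursion to a chain.** Let $A(z)=\max_i\delta_iU(z)$. We walk downward from any point of $\mathbb N^2$. At $z=(j,l)$, put $A=A(z)$, and suppose by symmetry that $A=\delta_2U(z)$.

If $A>0$, let $j'$ be the least index with $U(j',l)\ge U(z)-A/2$. Then $j'\ge0$, because $U(z)\ge A$. If $A=0$, let $j'=j$. Let $R$ be the rod from $z'=(j',l)$ to $z$. Monotonicity of $U$ in row $l-1$ gives $\delta_2U\ge A/2$ on $R$. Hence

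$$W(R)\ge\tfrac A2\big(U(z)-U(z'-e_1)\big)\ge A^2/4.$$

Now make the first of these moves that applies:

- If $A(z')>2A$, go to $z'$.
- If $z'-e_1\in\mathbb N^2$ and $A(z'-e_1)>2A$, go to $z'-e_1$.
- Otherwise keep $R$ and go to $z'-e_1-e_2$.

The first two moves lower $U$ by at most $5A/2$ and at least double $A$. The third lowers $U$ by at most $9A/2$. Every move lowers $|z|$, so the walk leaves $\mathbb N^2$, and it does so by a move of the third kind.

Charge each run of doubling moves to the move that ends it. The starting value of $U$ is then at most $7\sum A\le14\sum W(R)^{1/2}$, summed over the kept rods. These rods, in reverse order, form a chain.

**Step 2: from a chain to the information measure.** Let $\Gamma=q_kh$ be a competitor. The cells of a rod $R$ form a rectangle $(a_1,b_1]\times(a_2,b_2]$, say with $b_2=2a_2$. Put $\gamma=h(b)-h(a/2)$.

A supergradient $(p,s)$ at a point $x$ of this rectangle has $p\ge0$ and $0\le s\le4\gamma/b_2$, as comparison with $h(x_1,a_2/2)$ shows. Consider

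$$\psi(p,s)=\max_{a/2\le x\le b}\big[h(x)-p(x_1-a_1/2)-sx_2\big].$$

This is nonincreasing in $p$, and taking $x_1=a_1/2$ shows that $\psi(p,s)\ge\psi(0,s)-\gamma$. For almost every supergradient as above, $-\partial_p\psi=x_1-a_1/2\ge x_1/2$. Integrating over $p$ and $s$ shows that the integral of $x_1$ over the rectangle against $\mathcal Mh$ is at most $8\gamma^2/b_2$. By (6), $W(R)\le8\gamma^2$.

Along a chain, $b(R_{j+2})\le a(R_j)/2$. So the numbers $\gamma$ telescope over even and over odd $j$. Their sum is at most $2h(1,1)\le6\sup\Gamma$.

**Step 3: from the information measure to the recursion.** Assume $0<\|W\|<\infty$ and take $G$ from Lemma 2. Restrict $\mu$ to finitely many cells, and let $\mathbf H=q_kh$ be the solution given by (C) with zero boundary values. We show that $\mathbf H\le2\lambda\|W\|$ for an absolute constant $\lambda$. The increasing limit of these solutions is then the required competitor.

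Let $m=\sup(\mathbf H-\lambda q_kG)$. It suffices to rule out $m>\lambda\|W\|$. In that case the supremum is attained at an interior point $x^*$, and

$$h\le\lambda G+m(1+x_1+x_2),\qquad\text{with equality at }x^*.$$

Let $\ell$ be the tangent plane of the right side at $x^*$, and put $u=\ell-h$. Then $u$ is convex, continuous on the closed quadrant, and zero at $x^*$. Moreover,

$$u\ge\lambda\mathbf B\ \text{ in the open quadrant},\qquad u\ge m\ \text{ on }\{x_1=0\}, \tag{10}$$

where $\mathbf B(x)=G(x^*)+\nabla G(x^*)\cdot(x-x^*)-G(x)$ is the Bregman distance of $G$.

Rescale the axes so that $x^*=(1,1)$. This preserves the operators $D_i$ and the measure $x_1x_2\,\mathcal Mh$. By symmetry assume $A:=G_2(x^*)\ge G_1(x^*)$. Put

$$f(t)=G(t,1),\qquad(a,b)=\{t>0:|f(t)-f(1)|<2A\},\qquad P=(a,b)\times(\tfrac12,2).$$

We allow $a=0$ and $b=\infty$. By (7), doubling a coordinate changes each $G_i$ by a factor at most $2^{1/4}$, and $|G_2(t,1)-A|\le|f(t)-f(1)|/4$. So on $P$, up to constant factors, $G_2$ equals $A$ and $G_1$ equals $x_1f'(x_1)$. Also $a<1/4$ and $b>4$, since $tf'(t)\le\sqrt2A$ on $[1/4,4]$ and $\sqrt2\log4<2$.

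Sum (6) and (9) over the cells meeting $P$. The parts of these cells outside $P$ cost only a constant factor, by (7). We obtain

$$\int_Px_1x_2\,d\mathcal Mh\le C\int_PG_1G_2\,\frac{dx}{x_1x_2}\le CA\int_a^bf'\le CA^2. \tag{11}$$

Next we bound $u$ from below on $\partial P$. With $x^\tau=x^*+\tau(x-x^*)$, Taylor's formula and (8) give

$$\mathbf B(x)\ge\frac12\sum_i\int_0^1(1-\tau)\,G_i(x^\tau)\,\frac{(x_i-1)^2}{(x_i^\tau)^2}\,d\tau.$$

On the horizontal sides of $P$, the term $i=2$ is at least $A/C$. On a vertical side with $0<x_1<\infty$, the term $i=1$ is at least

$$C^{-1}\int\frac{|x_1-t|}{t}\,f'(t)\,dt,$$

taken over the interval between $1$ and $x_1$. On that interval $\int f'=2A$. The fraction is at least $1/2$ unless $t$ is within a factor $2$ of $x_1$. This last octave contributes to $\int f'$ at most $2^{1/4}$ times as much as the preceding one, which also lies in the interval. So this term is at least $A/C$ too.

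With (10) and $A\le\|W\|$, we conclude that $u\ge2T$ on all of $\partial P$, where $T=\lambda A/C$.

Finally we slide planes under $u$, as in the parabolic maximum principle of Krylov and Tso (see Tso 1985). For $p>0$ and $|s|\le T$, put

$$\psi(p,s)=\min_{x\in\overline P}\big[u(x)+px_1-s(x_2-1)\big].$$

The bracket is at least $T$ on $\partial P$. The function $\psi$ is concave and nondecreasing in $p$. It satisfies $\psi(p,s)\le p$, by evaluation at $x^*$. Its limit as $p\to\infty$ is at least $T$: either $a>0$ and the limit is infinite, or the minimizers approach the side $x_1=0$.

Where $\psi<T$, a minimizer $x$ is interior, $(-p,s)$ is a subgradient of $u$ at $x$, and $\partial_p\psi=x_1$ almost everywhere. Therefore

$$\int_Px_1x_2\,d\mathcal Mh\ge\frac12\int_{-T}^T\int_{\{p:\,\psi<T\}}\partial_p\psi\,dp\,ds\ge T^2.$$

For $\lambda$ a large absolute constant this contradicts (11). The Proposition, and with it Theorem 1, is proved. □

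# 8 Proper scoring rules are Blaschke mixtures of cost-weighted losses

The *Blaschke mixture* of the losses (3) with mixing measure $\omega$ is the rule whose weight is $\int\delta_c\,\omega(dc)=\omega$, if such a rule exists. We write it $\int^\oplus\mathbf H_c\,\omega(dc)$. For $K=2$ it is the ordinary integral. Mixtures with finitely many terms exist for every $K$, by (C) applied face by face.

**Theorem 1′:** *Let $K\le3$. The weights of proper scoring rules form a convex cone that contains, with each member, every smaller measure. Its extreme rays correspond to the cost-weighted losses (3). The formula*

$$\mathbf H=\int^\oplus\mathbf H_c\,\omega(dc),\qquad\Phi(\omega)<\infty,$$

*represents every proper scoring rule exactly once. Each rule is a uniform limit of finite mixtures whose mixing measures converge vaguely to $\omega$ inside each face.*

**Proof:** The cone is $\{\Phi<\infty\}$, by Theorem 1. It is closed under multiples by (4), and under sums and passage to smaller measures by Lemma 1(i). The extreme rays of such a cone are spanned by its point masses.

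For the last statement, take the least concave function that agrees with $\mathbf H$ at the points of $\Delta$ with denominator $n$. It is polyhedral, so its weight has finite support. These functions converge uniformly to $\mathbf H$, and (A) applies on each face. □

Two remarks:

- **The Minkowski problem.** By the proof of (2), the surface area measure of the superprediction set is $|q|\,\omega(dq)$ on $\Delta^\circ$, transported to unit normals. The set is asymptotic to the orthant iff $\mathbf H=0$ on $\partial\Delta$ (Semenov and Zhao 2024, Theorem 2.6). So Theorem 1 solves their Problem 1.1 explicitly for the orthant of $\mathbb R^3$.
- **Strictness.** A binary rule is strict iff its weight has full support (BSS 2005). This criterion does not carry over. The concave function $-(q_1-q_2)^2/(2-q_3^2)$ has a negative definite Hessian wherever $q_1\ne q_2$. Its weight therefore has full support in each face, but the function is constant on the segment $q_1=q_2$.

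# 9 A counterexample with four classes

**Theorem 2:** *For every $K\ge4$ there is a proper scoring rule with weight $\omega$ such that $a\omega$ is not a weight for any sufficiently small $a>0$. Hence the set of weights is convex iff $K\le3$.*

Any growth condition satisfied by $\omega$ is satisfied by smaller measures. So no such condition describes all weights when $K\ge4$.

The construction attaches point masses to histories of a random walk. Regard sign sequences of length at most $N$ as the nodes of a binary tree, and let $S(v)$ be the sum of the signs in $v$. Some nodes of depth less than $N$ will be *marked*. Given a path $v_0,\dots,v_N$ from the root and real numbers $Y_0,\dots,Y_N$, a *hit* is a time $n$ at which $v_n$ is marked and $Y_n=S(v_n)$.

**Lemma 3:** *For every $J\ge1$ there are $N\ge4^J$ and a marking with these properties.*

*(i) At marked nodes and their ancestors, $|S|<2\sqrt N$. A uniformly random path contains at least $N/2$ marked nodes on average.*

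*(ii) For any martingale $Y$ and any random path, however dependent,*

$$\mathbf E\,\#\{\text{hits}\}\le8^{-J}N+C_0\,\mathbf E(Y_N-Y_0)^2,\qquad C_0=2^{27}.$$

**Proof:** Let $m_0=1$, $m_j=4^{10+j}m_{j-1}^2$ and $N=m_J$. Divide the times $0,\dots,N-1$ into consecutive $j$-blocks of length $m_j$. Divide $\mathbb R$ into half-open $j$-windows of length $m_{j-1}$. A $j$-block consists of $M_j=m_j/m_{j-1}$ sub-blocks of length $m_{j-1}$.

Call a node *$j$-crowded* if more than $M_j/16$ sub-blocks of its current $j$-block have so far visited its current $j$-window. Mark a node if it is not $j$-crowded for any $1\le j\le J$ and its path has stayed in $|S|<2\sqrt N$.

(i) Fix a time $n$. A sub-block starting at time $t$ can have visited the current window only if $|S(v_n)-S(v_t)|\le2m_{j-1}$. For the $i$-th sub-block before the current one, this has probability at most $5m_{j-1}/\sqrt{im_{j-1}}$. So the expected number of visiting sub-blocks is at most $1+10\sqrt{m_j}\le11\cdot2^{-10-j}M_j$.

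By Markov's inequality, the probability of being crowded at some level is at most $176\cdot2^{-10}<1/4$. By Kolmogorov's inequality, the path leaves $|S|<2\sqrt N$ with probability at most $1/4$.

(ii) Let $T_j$ be the total length of the $j$-blocks that contain a hit. Then $T_0$ counts the hits, and $T_J\le N$. If $Y$ oscillates by at most $m_{j-1}$ on a $j$-block, the hits in that block lie in at most two windows. They therefore occupy at most $M_j/8$ sub-blocks. Any other $j$-block has length at most $4^{10+j}$ times the squared oscillation of $Y$ on it. Thus

$$T_{j-1}\le\tfrac18T_j+4^{10+j}\sum_{j\text{-blocks}}(\operatorname{osc}Y)^2.$$

By Doob's inequality and orthogonality of increments, the sum has expectation at most $16\,\mathbf E(Y_N-Y_0)^2$. Iterate, and use $16\sum_{j\ge1}8^{1-j}4^{10+j}=2^{27}$. □

**Proof of Theorem 2:** It suffices to treat $K=4$. For larger $K$, extend $\mathbf H$ homogeneously as a function of the first four probabilities. A rule with weight $a\omega$ would then restrict to one on that face.

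Take one tree from Lemma 3 for each $J$, of depth $N_J$. Put $r=r_J=N_J^{-1/2}$, and give node $v$ the position $y_v=4+rS(v)$. From now on hits refer to these positions. Say that $w$ is *below* $v$ if it is a strict descendant of $v$ or belongs to a later tree.

*Heights.* We use a Bellman function. For $v$ at depth $n$ in tree $J$, let

$$f_v(y)=\sup\mathbf E\big[r^2\,\#\{\text{hits after time }n\}-C_0Y_{N_J}^2\big].$$

The supremum is over martingales with $Y_n=y$ and random paths through $v$, on finite probability spaces. Randomizing between two choices shows that $f_v$ is concave. The constant martingale and Lemma 3(ii) give

$$-C_0y^2\le f_v(y)\le8^{-J}-C_0y^2. \tag{12}$$

If $w$ is a marked strict descendant of $v$, waiting at $y_w$ until the path reaches $w$ shows that $f_v(y_w)\ge r^2+f_w(y_w)$. Put

$$F_v(y)=f_v(y)-y^2+\sum_{I>J}8^{-I}+\sum_{I\ge J}r_I^2,\qquad t_v=F_v(y_v).$$

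Then $F_v(y_w)\ge r^2+t_w$ for every marked $w$ below $v$. For later trees this follows from (12). Let $s_v$ be a supergradient of $F_v$ at $y_v$. Since $F_v+y^2$ is concave, these $w$ satisfy

$$t_v+s_v(y_w-y_v)\ge t_w+r^2+(y_w-y_v)^2. \tag{13}$$

At marked nodes $2<y_v<6$. So (12) and concavity bound $t_v$ and $s_v$ by an absolute constant.

*Locations.* List all nodes twice, tree after tree, each tree in depth-first order with parents before children. The first list visits the $+$ child first, and the second visits the $-$ child first. Define $x_i^v$ along list $i$ by starting from $1$ and dividing by $\Lambda/r_J^2$ on arrival at each node of tree $J$. Here $\Lambda\ge2$ is a large constant. In odds relative to class 4, put $P_v=(x_1^v,x_2^v,y_v)$.

The first two coordinates of a child are at most half those of its parent. If $w\ne v$ is not below $v$, it precedes $v$ in one of the lists. Then $x_i^w/x_i^v\ge\Lambda/r^2$ for some $i$, where $r$ refers to the tree of $v$.

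*The rule.* For marked $v$, consider the planes

$$\ell(x)=t_v+\sum_{i=1}^2p_i\Big(\frac{x_i}{x_i^v}-1\Big)+(s_v+s)(x_3-y_v),\qquad\frac{r^2}8\le p_i\le\frac{r^2}4,\quad|s|\le r.$$

Each satisfies $\ell(P_v)=t_v$, and $\ell(P_w)\ge t_w$ for all other marked $w$. If $w$ is below $v$, this follows from (13) and $\xi^2-r|\xi|\ge-r^2/4$. Otherwise it holds because $\ell(P_w)\ge\Lambda/8-C$.

All these planes are at least $-C(1+x_3)$ on the orthant. Their infimum, multiplied by $q_4$, is therefore a bounded concave function on $\Delta^\circ$. Normalize it at the vertices to obtain $\mathbf H=q_4h$, with weight $\omega$. The planes of $v$ support the infimum at $P_v$, so

$$\mathcal Mh(\{P_v\})\ge\frac{r^5}{32\,x_1^vx_2^v}\qquad\text{for marked }v. \tag{14}$$

*Small multiples.* Suppose $\tilde{\mathbf H}=q_4\tilde h$ has weight $a\omega$. At a node with $2<y_v<6$, put

$$\gamma_v=\tilde h(P_v)-\tfrac12\sum_\pm\tilde h(x_1^v/2,\,x_2^v/2,\,y_v\pm r)\ge0.$$

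Apply the supergradient inequality at $P_v$ to these two points. A supergradient $(p_1,p_2,s)$ has $p_i\ge0$ and $p_1x_1^v+p_2x_2^v\le2\gamma_v$, and $s$ lies in a fixed interval of length $2\gamma_v/r$. Thus $\mathcal M\tilde h(\{P_v\})\le4\gamma_v^3/(rx_1^vx_2^v)$. By (14), $\gamma_v\ge a^{1/3}r^2/6$ at marked nodes.

By monotonicity, $\tilde h(P_v)$ exceeds its average over the two children by at least $\gamma_v$. Follow a uniformly random path until it ends or its position leaves $(2,6)$. Lemma 3(i) and $\tilde h\ge0$ give

$$\tilde h(P_{\rm root})\ge\frac{a^{1/3}r^2}{6}\cdot\frac{N_J}2=\frac{a^{1/3}}{12}.$$

As $J\to\infty$ the roots tend to $(0,0,4)$, so $\tilde h(0,0,4)\ge a^{1/3}/12$ by continuity. This point lies on the edge of classes 3 and 4. On an edge the rule is linear in its weight, so $\tilde h(0,0,4)=a\,h(0,0,4)$. For small $a$ the two statements are incompatible. □

The same argument with $a=1$ shows that $\omega|_{\Delta^\circ}$ is not a weight. So for the orthant of $\mathbb R^4$, there is a surface area measure of a pseudo-cone, in the sense of Schneider (2024), that belongs to no asymptotic set. By Theorem 1 this cannot happen for the orthant of $\mathbb R^3$.

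# 10 The Dirichlet family of proper scoring rules

The Beta family of BSS (2005) extends to $K$ classes with its parameter range unchanged.

**Corollary:** *For every $K$, the density $\prod q_i^{\alpha_i-1}$ on $\Delta^\circ$ is the weight of a proper scoring rule iff all $\alpha_i>-1$.*

**Proof:** The density is regular, with cell masses comparable to $\prod_{i\ne k}2^{-(\alpha_i+1)z_i}$. If all $\alpha_i>-1$, apply Lemma 1(i) with $V(z)$ a multiple of $\sum_{i\ne k}\sum_{n=0}^{z_i}2^{-(\alpha_i+1)n}$. Conversely, (4) gives $\sum_nW(ne_i)\le\|W\|^d$, which forces $\alpha_i>-1$. □

In this family the growth condition agrees with $\int\prod q_i\,d\omega<\infty$. That agreement is special.

**Corollary:** *For $K\ge3$ there is no measurable $g\ge0$ such that a regular measure $\omega$ on $\Delta^\circ$ is a weight iff $\int g\,d\omega<\infty$.*

**Proof:** Use measures carried by the cells of one class and uniform on each cell. For these, $\int g\,d\omega=\sum g_zW(z)$ with fixed coefficients $g_z$.

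If $\liminf_{|z|\to\infty}g_z=0$, choose distinct $z_n$ with $g_{z_n}\le n^{-3}$. Let $W(z_n)=n$, with $W=0$ elsewhere. The sum is finite, but $\|W\|^d\ge\sup W=\infty$.

Otherwise let $W=2^{-n}$ on each layer $|z|=2^n$, with $W=0$ elsewhere. Layer $n$ has at least $2^n$ points, so the sum is infinite. But $V(z)=\sum_n2^{-n/d}1_{[|z|\ge2^n]}$ shows that $\|W\|<\infty$. □

# 11 Summary and Discussion

The correspondence between binary proper scoring rules and their weights extends to three classes with no regularity assumption. The integral $\int c(1-c)\,\omega(dc)$ is replaced by the supremum of recursion (4), and the extreme elements are still cost-weighted losses. For more classes the same condition settles all regular weights. Beyond that, the mass on one face can constrain the mass on another, and the weights no longer form a cone.

The results have three limits. For $K\ge3$, mixing is linear in the weights and not in the losses. We have treated only rules bounded below, as in Theorem 1′ of BSS (2005). For $K\ge4$ we have not classified irregular weights; by Theorem 2, such a classification cannot take the form of a growth condition.
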